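# Null Regions Identify the Functional Linear Model under Analytic Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for finding the sub-regions where a functional coefficient vanishes assume that the error is uncorrelated with the predictor. We show that an unknown null region can replace this assumption, with no instrument or proxy. The curves are fully observed, and their unknown covariance is analytic apart from a singularity on the diagonal, as for fractional Brownian motion and every Matérn process. The covariance between error and predictor is analytic and bounded on a given complex domain. The coefficient is Hölder smooth and vanishes on a union of at most $J$ intervals from a given family. It is then identified if and only if any two members of the family overlap in positive length. For Gaussian predictors and a mild condition on the point, we find the exact exponent of the pointwise minimax rate: it is the smaller of the unconfounded exponent and half a harmonic measure. For a fixed coefficient satisfying a plurality condition, a two-stage estimator recovers the null region and, under moment conditions, has an oracle normal limit.

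*Key words and phrases:* Dantzig selector, endogeneity, functional linear regression, harmonic measure, minimax rate, negative control, null region.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from the centered model

$$Y=\int_0^1X(t)\beta(t)\,dt+\varepsilon. \tag{1.1}$$

When $X$ is an exposure history, the null region of $\beta$ consists of the periods in which exposure has no effect. James, Wang and Zhu (2009) sought it with $\ell_1$ methods. Zhou, Wang and Wang (2013) located it with a Dantzig selector, refined it by group SCAD, and proved an oracle property. Later work includes Hall and Hooker (2016), Lin et al. (2017) and Huang and Wang (2022).

All of these papers take $c(t)=E\{\varepsilon X(t)\}$ to be zero. This is doubtful in observational data, where an unrecorded trait may shift both the trajectory and the outcome. If $K$ is the covariance operator of $X$, then

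$$E\{YX(t)\}=(K\beta)(t)+c(t),$$

so regression targets $\beta+K^{-1}c$. Arbitrarily weak confounding can then remove the null region from the target. Remedies for endogenous functional predictors use extra variables, either instruments (Florens and Van Bellegem (2015); Li et al. (2026); Seo (2026)) or proxies (Long and Zhang (2026)).

We use the null region instead. For Brownian motion, differentiating $-E\{YX(t)\}$ twice gives $\beta-c''$, so $c''$ is visible on the null region. If the confounders act on the trajectory through analytic trends, this determines $c''$ everywhere. Three difficulties remain: the null region is unknown, $K^{-1}$ is unknown and generally nonlocal, and analytic continuation is unstable.

Under the conditions of Section 3, Theorem 1 gives an exact criterion for identification. Theorem 2 gives the minimax exponent and shows where confounding costs nothing in rate. Theorem 3 gives recovery of the null region and confidence intervals for $\beta(t)$. The number of confounders may be infinite, and their loadings need not be identifiable.

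Several ideas come from elsewhere. The null region acts as a negative control (Lipsitch, Tchetgen Tchetgen and Cohen (2010)). The closest identification result is the null treatments approach of Miao et al. (2023), which concerns finitely many treatments and needs a latent model identified from their distribution. Majority and plurality conditions originate in work on invalid instruments (Kang et al. (2016); Guo et al. (2018)). Guan et al. (2023) confine spatial confounding to coarse scales, and Descary and Panaretos (2019) separate analytic from rough variation in curves. Kneip, Poß and Sarda (2016) exploit a diagonal singularity of $K$ to find points of impact. Harmonic measure is the classical exponent for noisy analytic continuation from a known set; see Trefethen (2020). Our main new tool is Lemma 1. It reduces (1.1) to a continuation problem without losing any power of the noise level.

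Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses them. Proofs are in Section 5.

## 2. The Two-Stage Estimator

Write $\|\cdot\|_r$ for the Hölder norm of order $r>0$ on $(0,1)$, and $|N|$ for the length of a set $N$. Let $\nu>0$ be the smoothness of $X$, defined in $A_1$ below, and put $q=2\nu+1$.

Let $\Omega\subset\mathbb C$ be a bounded convex open set that contains $(0,1)$ and is symmetric about the real axis. **Unless $2\nu$ is an odd integer, we also require $\Omega\cap\mathbb R=(0,1)$.** Let $\mathcal A$ be the set of analytic functions on $\Omega$ that are real on $(0,1)$ and bounded by $M$.

Let $\mathcal N$ be the family of possible null regions. Each member is a union of $J$ closed subintervals of $[0,1]$, which may overlap or be degenerate. The set of permitted endpoint vectors is closed. Three examples are:

- a *known region*, $\mathcal N=\{N\}$;
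- the *truncated model*, $\mathcal N=\{[\tau,1]:\tau\le\tau_0\}$ with $\tau_0<1$;
- the *majority model*, $\mathcal N=\{N:|N|\ge\ell\}$ with $1/2<\ell<1$.

### 2.1. Initial estimate of the null region

The first stage modifies the Dantzig selector of Candès and Tao (2007). The residual covariance must be close to some analytic function, rather than to zero. Fix a non-integer $\alpha\in(0,\nu)$ and set $\lambda_n=n^{-1/2}\log n$.

**IE.1** For a coefficient $b$ and $a\in\mathcal A$, compute

$$R_n(b,a)=\frac1n\sum_{i=1}^n\Big(Y_i-\int X_ib\Big)X_i-a .$$

**IE.2** Call $(b,a,N')$ feasible if $N'\in\mathcal N$, $b=0$ on $N'$, $\|b\|_r\le M$, $a\in\mathcal A$ and $\|R_n(b,a)\|_\alpha\le\lambda_n$.

**IE.3** Let $(\tilde\beta,\tilde c,\tilde N)$ be a feasible triple with the largest $|N'|$.

The feasible set is compact by the theorems of Arzelà–Ascoli and Montel, and we take a measurable maximizer. If the set is empty, the estimates are arbitrary. For each fixed $N'$ the constraints are convex.

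### 2.2. Refinement stage

The second stage is a one-step correction, in the spirit of Zhang and Zhang (2014). Choose $\phi\in C_c^\infty(-1,1)$ with $\int\phi=1$ and $\int x^j\phi=0$ for $1\le j<r$. Let $w$ have Fourier transform $|\zeta|^q\hat\phi(\zeta)$, and put

$$v=\int\phi w,\qquad \phi_{t,h}(x)=\frac1h\,\phi\Big(\frac{x-t}h\Big),\qquad w_{t,h}(x)=\frac1{h^{1+q}}\,w\Big(\frac{x-t}h\Big).$$

**RS.1** Compute $Z_i=\int_0^1X_iw_{t,h}$ and $\hat s=h^{q+1}(nv)^{-1}\sum_iZ_i^2$.

**RS.2** Set $\hat\beta(t)=\int\tilde\beta\phi_{t,h}+\hat s^{-1}\int_0^1R_n(\tilde\beta,\tilde c)\,w_{t,h}$.

**RS.3** Set $\hat\sigma^2=(n\hat s)^{-2}\sum_i(Y_i-\int X_i\tilde\beta)^2Z_i^2$.

The *oracle* $\beta^{\circ}(t)$ is RS.2 with the true $(\beta,c)$ in place of $(\tilde\beta,\tilde c)$.

## 3. Identification and Asymptotic Properties

Let $k_\nu(x)=|x|^{2\nu}$ when $\nu$ is not an integer, and $k_\nu(x)=x^{2\nu}\log|x|$ when it is. We use the following conditions.

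**$A_1$.** $E\|X\|_{\alpha'}^6<\infty$ for every $\alpha'<\nu$, and

$$K(t,u)=P(t,u)k_\nu(t-u)+Q(t,u).$$

Here $P$ is analytic near $\overline\Omega\times\overline\Omega$ and real at real points, with $P(z,z)\ne0$ on $\overline\Omega$. The function $Q$ is bounded on $\Omega\times(0,1)$ and analytic in its first argument.

**$A_2$.** $E\varepsilon^6\le M$ and $c\in\mathcal A$.

**$A_3$.** $\|\beta\|_r\le M$, and $\beta=0$ on some $N\in\mathcal N$.

**$A_4$.** $E(\int X\psi)^6\le C\{E(\int X\psi)^2\}^3$ for all bounded $\psi$.

Brownian motion, fractional Brownian motion and all Gaussian Matérn processes satisfy $A_1$ and $A_4$. Suppose that such a process is independent of $(U,\varepsilon)$, and that we add a trend driven by hidden variables $U$. If the trend is analytic near $\overline\Omega$ and its supremum there has six moments, then only $Q$ changes, and $c$ is bounded and analytic.

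The law of $X$ is fixed, but $P$ and $Q$ are unknown. Let $\mathcal P$ be the class of models (1.1) that satisfy $A_2$ and $A_3$.

**Theorem 1.** *Assume $A_1$.*

*(i) If $D$ is real and bounded, and $KD$ extends to a bounded analytic function on $\Omega$, then $D$ agrees almost everywhere with a function analytic on $\Omega$.*

*(ii) The law of $(X,Y)$ determines $\beta$ throughout $\mathcal P$ if and only if $|N\cap N'|>0$ for all $N,N'\in\mathcal N$.*

Thus the bound $\ell>1/2$ in the majority model is sharp. Part (i) also shows the effect of ignoring the confounding. If $c\neq0$ and the regression slope is a bounded function, then that slope is nonzero almost everywhere on $N$.

For a finite union of intervals $E$, let $\omega(t,E)$ be its harmonic measure. This is the probability that planar Brownian motion started at $t$ hits $E$ at a positive time before leaving $\Omega$. Isolated points of $E$ do not affect it. Define

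$$\rho=\frac r{2r+2\nu+2},\qquad \omega_*(t)=\inf_{N,N'\in\mathcal N}\omega(t,N\cap N'),\qquad \rho_*(t)=\min\Big\{\rho,\frac{\omega_*(t)}2\Big\}.$$

Call $t$ *regular* if the infimum can be approached by pairs with $t\notin N\cap N'$. In the three examples, every $t$ outside some member of $\mathcal N$ is regular. In the majority model, an isolated point $t$ of $N\cap N'$ can be removed by deleting it, or by sliding an adjacent gap slightly over it.

**Theorem 2.** *Assume $A_1$, and fix $t\in(0,1)$ and $\delta>0$.*

*(i) Let $\alpha$ be close enough to $\nu$. With probability tending to one, uniformly over $\mathcal P$, the true triple is feasible and every feasible triple satisfies*

$$|b(t)-\beta(t)|\le n^{-\rho_*(t)+\delta}.$$

*(ii) Let $X$ be Gaussian and $t$ regular. Every estimator $T_n$, even one that knows $K$, satisfies*

$$\liminf_n\ \sup_{\mathcal P}\ \Pr\{|T_n-\beta(t)|>n^{-\rho_*(t)-\delta}\}\ge1/2 .$$

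*Moreover, no estimator has error $o_p(n^{-\rho})$ uniformly over the models in $\mathcal P$ with $c=0$.*

*(iii) Assume $A_4$, $\alpha>\nu-1/2$ and $\omega_*(t)>2\rho$. With $h=n^{-1/(2r+2\nu+2)}$, we have $\hat\beta(t)-\beta(t)=O_p(n^{-\rho})$ uniformly over $\mathcal P$.*

By (i), the range of the feasible functions is also an honest simultaneous confidence band. The exponent involves intersections of possible null regions, so not knowing the region can cost a power of $n$.

**An explicit case.** Take the truncated model and the lens $\Omega=\{z:|\arg(z/(1-z))|<\theta\}$, with $\theta\le\pi/2$. A power of $z/(1-z)$, rescaled, maps $\Omega\setminus[\tau_0,1]$ onto the plane slit along $(-\infty,0]$ and $[1,\infty)$. Hence

$$\omega_*(t)=\frac2\pi\arcsin\left[\Big\{\frac{t(1-\tau_0)}{\tau_0(1-t)}\Big\}^{\pi/(2\theta)}\right],\qquad t<\tau_0 .$$

The unconfounded rate holds near $\tau_0$. Beyond the point where $\omega_*(t)=2\rho$, the exponent decreases continuously.

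**When confounding is free everywhere.** Let $G$ be the Green function of $\Omega$. The maximum principle gives

$$\omega(t,E)\ge\int_EG(t,x)\,dx\Big/\sup_z\int_EG(z,x)\,dx .$$

In an identified model $\inf|N\cap N'|>0$ by compactness, so $\omega_*(t)>0$ and the rate is polynomial. On a disc of radius $R$ about the origin, $G(t,x)=\log(R/|t-x|)+o(1)$, so $\omega_*\to1$ uniformly as $R\to\infty$.

Now let $X$ be Brownian motion or a half-integer Matérn process, plus entire confounding trends such as polynomials or sinusoids. Assume $A_1$–$A_4$ on a sufficiently large disc. In every identified model, (iii) then gives the unconfounded rate at all $t\in(0,1)$.

For a fixed coefficient, the overlap condition can be weakened to a plurality condition.

**$A_5$.** $|N|>0$ and $\beta\ne0$ almost everywhere off $N$. No nonzero function analytic on $\Omega$ agrees with $\beta$ on a member of $\mathcal N$ of length at least $|N|$.

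The second sentence of $A_5$ holds whenever members of $\mathcal N$ overlap pairwise, and whenever $|N|>1/2$. It also holds, however short $N$ is, if $\beta$ is analytic on no interval outside $N$.

**Theorem 3.** *Fix a model satisfying $A_1$–$A_3$ and $A_5$.*

*(i) $|\tilde N\triangle N|\to0$ and $\|\tilde\beta-\beta\|_\infty\to0$ in probability.*

*(ii) If $N$ has $J$ components of positive length and $|\beta(x)|\ge c_0\operatorname{dist}(x,N)^\kappa$ near $N$, for some $c_0,\kappa>0$, then*

$$|\tilde N\triangle N|=O_p\big(\lambda_n^{1/(\kappa+q-\alpha)}\big).$$

*(iii) Assume $A_4$, $E(\varepsilon^2\mid X)\ge\sigma_0^2>0$ and $\alpha>\nu-1/2$. Let $t\in(0,1)$ and $h=n^{-\eta}$, where*

$$\frac{1-\omega(t,N)}{2\nu+2}<\eta<\frac1{2\nu+2}.$$

*Then $\hat\sigma$ has exact order $n^{-1/2}h^{-\nu-1}$ in probability, $\hat\beta(t)-\beta^\circ(t)=o_p(\hat\sigma)$, and*

$$\frac{\hat\beta(t)-\beta(t)-B_n}{\hat\sigma}\ \xrightarrow{D}\ N(0,1),\qquad B_n=\int\beta\phi_{t,h}-\beta(t)=O(h^r).$$

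*If also $\eta>1/(2r+2\nu+2)$, then $B_n$ may be omitted.*

The rate in (ii) does not depend on $\Omega$ or $M$. In (iii), the length of the confidence interval can have any exponent just below $\min\{\rho,\omega(t,N)/2\}$. For Gaussian $X$ and $t\notin N$, this is the minimax exponent when $N$ is known.

## 4. Discussion

Identification rests on three ingredients, and none can simply be dropped.

- Without a null region, a small polynomial can be moved between $\beta$ and the error.
- Without the diagonal singularity, $K\psi$ is analytic for every bounded $\psi$, so any small smooth $\psi$ supported off $N$ can be moved.
- The same happens if $c$ is only required to be infinitely differentiable on $(0,1)$.

Small departures from analyticity do limited harm. If $c$ is within $\epsilon$ of $\mathcal A$ in $\|\cdot\|_\alpha$, use $\lambda_n+\epsilon$ in IE.2. The proof of Theorem 2(i) then bounds the error by $(\lambda_n+\epsilon)^{2\rho_*(t)-\delta}$ when $\lambda_n+\epsilon$ is small.

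The procedure takes $\nu,r,M,\Omega$ and $\mathcal N$ as inputs, and we have not studied it numerically. When $\omega_*(t)\le2\rho$, we determine the exponent but not the factors of size $n^{o(1)}$. When $2\nu$ is not odd, we do not determine how much is gained if $c$ is analytic across $0$ and $1$.

## 5. Proofs

Constants $C$ may depend on the law of $X$, the inputs of Section 2, and fixed compact sets. They are uniform over $\mathcal P$. We write $I^pg(t)=\Gamma(p)^{-1}\int_0^t(t-u)^{p-1}g(u)\,du$.

Away from the origin, the Fourier transform of $k_\nu$ is $C_\nu|\zeta|^{-q}$. Here $C_\nu=-2\Gamma(q)\sin\pi\nu$ for non-integer $\nu$, and $C_\nu=(-1)^{\nu+1}\pi\Gamma(q)$ for integer $\nu$. Put $p(t)=P(t,t)$ and $s(t)=C_\nu p(t)\neq0$. Four lemmas precede the proofs of the theorems.

**Lemma 1.** *Assume $A_1$. Let $D$ be real with $|D|\le2M$, let $a\in2\mathcal A$, and suppose that $e=KD+a$ has $\|e\|_\alpha\le\lambda\le1$. There is a function $f$, analytic on $\Omega$ and bounded by $C$ on each compact subset, with the following property. For every $\phi\in C_c^\infty(-1,1)$, for $t$ in a compact subset of $(0,1)$, and for small $h$,*

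$$\Big|\int(D-f)\phi_{t,h}\Big|\le C\lambda h^{\alpha-q}, \tag{5.1}$$

$$\Big|\int(D-f)\phi_{t,h}-\frac1{s(t)}\int_0^1e\,w_{t,h}\Big|\le C\lambda h^{\alpha+1-q}. \tag{5.2}$$

**Proof.** *Step 1: reduction to a one-sided equation.* We adapt Carleman's (1922) method for Abel equations. For $\arg z\in[0,\pi]$, define

$$k^+(z)=(e^{-i\pi}z)^{2\nu},\quad\gamma=1-e^{-2\pi i\nu}\qquad(\nu\text{ not an integer}),$$

$$k^+(z)=z^{2\nu}(\log z-i\pi),\quad\gamma=i\pi\qquad(\nu\text{ an integer}).$$

Then $\gamma\ne0$ and $k_\nu(x)=k^+(x)+\gamma x_+^{2\nu}$ on $\mathbb R$. Hence $KD=\gamma S+F$, where

$$S(t)=\int_0^tP(t,u)(t-u)^{2\nu}D(u)\,du,\qquad F(z)=\int_0^1\{P(z,u)k^+(z-u)+Q(z,u)\}D(u)\,du .$$

The function $S$ is real. The function $F$ is bounded and analytic in the upper half of $\Omega$, and continuous up to $(0,1)$.

Extend $e$ to a real function supported in $[-1,2]$ with Hölder norm at most $C\lambda$. Let $H$ be the Hilbert transform. Since $\alpha$ is not an integer, $He$ also has Hölder norm at most $C\lambda$. Moreover, $e+iHe$ is the boundary value of a bounded analytic function $\Phi$ on the upper half-plane.

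Write $\gamma^{-1}=c_1+ic_2$ and $e_0=c_1e+c_2He$. From $\gamma S=e-F-a$ we obtain, on $(0,1)$,

$$S-e_0=g,\qquad g:=ic_2\Phi-\gamma^{-1}(F+a).$$

The left side is real. If $\Omega\cap\mathbb R=(0,1)$, Schwarz reflection extends $g$ to all of $\Omega$, with $|g|\le C$. If $2\nu$ is odd, then $k^+$ is a polynomial and $c_2=0$, so $g$ is already bounded and analytic on $\Omega$.

*Step 2: removal of $P$.* Choose a convex neighborhood $U$ of $\overline\Omega$ such that $P$ is analytic on $U^2$ and $p\ne0$ on $U$. Write $P(t,t-y)=p(t)\{1+yP_1(t,y)\}$. Fix an integer $m>q$ and define

$$V(t,t-y)=\frac1{\Gamma(q)\Gamma(m-q)}\,\partial_y^m\Big[y^m\int_0^1(1-x)^{m-q-1}x^qP_1(t,xy)\,dx\Big].$$

By convexity, $V$ is analytic on $U^2$. The bracket equals $\Gamma(m-q)I^{m-q}[y^qP_1]$, with the fractional integral taken in $y$, and it vanishes to order $m$ at $y=0$. Therefore

$$\int_0^yV(t,t-x)(y-x)^{q-1}dx=y^qP_1(t,y).$$

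Let $V$ also denote the Volterra operator with this kernel. Fubini's theorem gives

$$S=\Gamma(q)\,p\,(1+V)I^qD .$$

Compute the iterated kernels of $V$ along straight segments. On compact convex subsets of $U$, the $j$th is bounded by $C^j/(j-1)!$. Thus $(1+V)^{-1}=1+V'$, where $V'$ is a Volterra operator whose kernel is analytic on $U^2$. Consequently,

$$I^qD=g_1+e_1,\qquad g_1=(1+V')\frac g{\Gamma(q)p},\qquad e_1=(1+V')\frac{e_0}{\Gamma(q)p}.$$

Integration along $[0,z]$ shows that $g_1$ is analytic on $\Omega$ with $|g_1|\le C$. Also $\|e_1\|_\alpha\le C\lambda$.

*Step 3: differentiation.* The function

$$I^{m-q}g_1(z)=\frac{z^{m-q}}{\Gamma(m-q)}\int_0^1(1-x)^{m-q-1}g_1(xz)\,dx$$

is bounded and analytic on $\Omega$, because either $q$ is an integer or $\Omega$ avoids $(-\infty,0]$. Let $f$ be its $m$th derivative. Cauchy's estimates bound $f$ on compact subsets. Integration by parts and Fubini's theorem give

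$$\int(D-f)\phi_{t,h}=\int_0^1e_1\Psi_{t,h},\qquad \Psi_{t,h}(x)=h^{-1-q}\Psi\Big(\frac{x-t}h\Big),$$

where $\Psi$ has Fourier transform $(-i\zeta)^q\hat\phi(\zeta)$.

Both $\Psi$ and $w$ are $O\{(1+|x|)^{-1-q}\}$, and their moments of order less than $q$ vanish. Let $d<q$. Suppose that a function $u$ on $(0,1)$ differs by at most $C\lambda|x-t|^d$ from a polynomial of degree less than $d$ with coefficients $O(\lambda)$. Then

$$\Big|\int_0^1u\Psi_{t,h}\Big|+\Big|\int_0^1u\,w_{t,h}\Big|\le C\lambda h^{d-q}. \tag{5.3}$$

Indeed, the remainder obeys this bound by scaling. The polynomial integrates to zero over $\mathbb R$, and to $O(\lambda)$ outside $(0,1)$. Taking $u=e_1$ and $d=\alpha$ gives (5.1).

For (5.2), note that

$$\Gamma(q)e_1-\frac{e_0}{p(t)}=\Big\{\frac1p-\frac1{p(t)}\Big\}e_0+V'\frac{e_0}p .$$

The factor in braces vanishes at $t$, and $V'$ gains one derivative. So (5.3) applies to the right side with $d=\alpha+1<q$. The definition of $\gamma$ gives, in both cases,

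$$(i\zeta)^q(c_1-ic_2\operatorname{sign}\zeta)=\Gamma(q)|\zeta|^q/C_\nu .$$

By Plancherel's theorem, $\int_{\mathbb R}e_0\Psi_{t,h}=\Gamma(q)C_\nu^{-1}\int_{\mathbb R}e\,w_{t,h}$. Restricting both integrals to $(0,1)$ changes them by $O(\lambda)$, and (5.2) follows. ∎

**Lemma 2.** *Let $D_n,a_n,f_n$ be as in Lemma 1 with $\lambda=\epsilon_n\to0$, and let $\|D_n\|_r\le2M$. Let $E$ be a finite union of intervals and $E_0$ a finite set. Suppose that $D_n$ eventually vanishes on each compact subset of $E\setminus E_0$. Then, for each $\delta>0$ and all large $n$, uniformly for $t$ in a given compact subset of $(0,1)$,*

$$|f_n(t)|\le\epsilon_n^{\omega(t,E)-\delta},\qquad |D_n(t)-f_n(t)|\le C\epsilon_n^{r/(r+q-\alpha)}. \tag{5.4}$$

**Proof.** With a kernel of order $r$, (5.1) gives $|D_n-f_n|\le C(h^r+\epsilon_nh^{\alpha-q})$. Optimizing over $h$ proves the second bound.

The first bound is immediate if $|E|=0$. Otherwise, let $E'$ be a finite union of nondegenerate compact intervals in the interior of $E\setminus E_0$. Apply (5.1) with a kernel of order $j$ and $h=\epsilon_n^{1/j}$. On $E'$ this gives

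$$|f_n|\le C(h^j+\epsilon_nh^{-q})\le C\epsilon_n^{1-q/j}.$$

Let $\Omega'$ be a convex domain, relatively compact in $\Omega$, that contains $E'$ and the given compact set. On $\Omega'$ we have $|f_n|\le C$. The maximum principle for $\log|f_n|$, known as the two-constants theorem (Ransford (1995)), yields

$$|f_n(t)|\le C\epsilon_n^{(1-q/j)\omega'(t)},$$

where $\omega'$ is the harmonic measure of $E'$ relative to $\Omega'$.

Let $E'$ and $\Omega'$ increase to exhaust the interior of $E\setminus E_0$ and $\Omega$. Since points are polar, $\omega'$ increases to $\omega(\cdot,E)$. All these functions are continuous, so the convergence is uniform on compact sets by Dini's theorem. Now take $j$ large. ∎

Put $\hat K=n^{-1}\sum_iX_i\otimes X_i$ and $\xi_n=n^{-1}\sum_i\varepsilon_iX_i-c$. Define the event

$$\Xi_n=\Big\{\|\xi_n\|_\alpha+2M\int_0^1\|(\hat K-K)(\cdot,u)\|_\alpha\,du\le\lambda_n\Big\}.$$

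**Lemma 3.** *Assume $A_1$. Then $\Pr(\Xi_n)\to1$ uniformly over $\mathcal P$. On $\Xi_n$ the true triple is feasible, and every feasible $(b,a,N')$ satisfies*

$$\|K(\beta-b)+c-a\|_\alpha\le2\lambda_n .$$

**Proof.** Choose $\alpha<\alpha_1<\alpha_2<\nu$ and a large $k\geq 2$ such that $C^{\alpha_2}\subset W^{\alpha_1,k}\subset C^\alpha$. The middle space is isomorphic to a subspace of $L^k$, so it has type 2. Hence, for $\chi=\varepsilon$ or $\chi=X(u)$,

$$E\Big\|n^{-1}\sum_i\chi_iX_i-E(\chi X)\Big\|_\alpha^2\le Cn^{-1}E(\chi^2\|X\|_{\alpha_2}^2)\le C/n .$$

Markov's inequality gives $\Pr(\Xi_n^c)\le C/\log n$. The other claims follow from the identity

$$R_n(b,a)=\{K(\beta-b)+c-a\}+\xi_n+(\hat K-K)(\beta-b). \tag{5.5}$$

∎

**Lemma 4.** *Assume $A_1$, $A_4$ and $\alpha>\nu-1/2$. Let $h=n^{-\eta}$ with $0<\eta<1$, and put $\tau_n=n^{-1/2}h^{-\nu-1}$. On $\Xi_n$, let $f$ be given by Lemma 1 for $D=\beta-\tilde\beta$ and $a=c-\tilde c$. Then, uniformly over $\mathcal P$,*

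$$EZ^2=s(t)v\,h^{-q-1}\{1+O(h^{1/2})\},\qquad \hat s=s(t)+O_p(h^{1/2}),$$

$$\hat\beta(t)-\beta^\circ(t)=-\int f\phi_{t,h}+O_p(\tau_n)\|D\|_{L^2}+o_p(\tau_n). \tag{5.6}$$

**Proof.** If $u$ is bounded on $(0,1)$ and smooth near $t$, then

$$\int_0^1u\,w_{t,h}=O(1). \tag{5.7}$$

To see this, split $u$ with a smooth cutoff at $t$. Move the multiplier $|\zeta|^q$ onto the smooth piece, and use the tail bound on $w$ for the other piece.

Since $\int|w_{t,h}|\le Ch^{-q}$, (5.7) shows that $Q$ contributes $O(h^{-q})$ to $EZ^2$. Next,

$$|\{P(x,u)-p(t)\}k_\nu(x-u)|\le C(|x-t|+|u-t|)^{q-1/2},$$

so replacing $P$ by $p(t)$ costs $O(h^{-q-1/2})$. Extending the double integral to $\mathbb R^2$ costs $O(h^{-q})$. Because the moments of $w$ below order $q$ vanish, the remaining term is

$$\frac{p(t)C_\nu}{2\pi}\int|\zeta|^q|\hat\phi(h\zeta)|^2d\zeta=s(t)v\,h^{-q-1}.$$

The claim for $\hat s$ follows from $A_4$ and Chebyshev's inequality, since $n^{-1/2}\le h^{1/2}$.

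Let $e=KD+c-\tilde c$. By (5.5),

$$\hat\beta(t)-\beta^\circ(t)=-\int D\phi_{t,h}+\frac1{\hat s}\int_0^1e\,w_{t,h}+\frac1{\hat s}\int_0^1w_{t,h}(\hat K-K)D .$$

By (5.2) and (5.3), the first two terms sum to $-\int f\phi_{t,h}+O_p(\lambda_nh^{\alpha-q+1/2})$. The ratio of this remainder to $\tau_n$ is $O_p(h^{\alpha-\nu+1/2}\log n)=o_p(1)$. The last integral equals

$$\int_0^1D(u)\Big[n^{-1}\sum_iZ_iX_i(u)-E\{ZX(u)\}\Big]du .$$

The bracket has second moment at most $C\,EZ^2/n\le C\tau_n^2$. The Cauchy–Schwarz inequality now gives (5.6). ∎

**Proof of Theorem 1:** For (i), rescale $D$ and apply Lemma 1 with $a=-KD$ and $\lambda=0$.

For (ii), suppose that two models give the same law to $(X,Y)$. Then $K(\beta-\beta')=c'-c$, so $\beta-\beta'$ is analytic by (i). It vanishes on $N\cap N'$, and is therefore zero if that set has positive length.

For the converse we need the following fact. If $f$ is analytic near $\overline\Omega$, then $Kf$ extends analytically to $\Omega$, with

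$$\sup_\Omega|Kf|\le C\sup_\Omega|f|. \tag{5.8}$$

The term involving $Q$ clearly has this property. Split the other term at $u=t$, and substitute $u=tx$ and $u=t+(1-t)x$ in the two pieces. The only possible branch factors are powers and logarithms of $t$ and $1-t$. The condition on $\Omega$ makes both pieces bounded and analytic.

Suppose now that $E=N\cap N'$ is finite. Choose $\chi$ smooth off $E$ and constant on a one-sided neighborhood on each side of every point of $E$, with $\chi=1$ on $N\setminus E$ and $\chi=0$ on $N'\setminus E$. Let $f$ be a small nonzero real polynomial that vanishes to order greater than $r$ on $E$. Let $\varepsilon_0$ be a small independent error. The two models

$$\beta=(\chi-1)f,\quad\varepsilon=\int Xf+\varepsilon_0,\qquad\text{and}\qquad\beta'=\chi f,\quad\varepsilon'=\varepsilon_0,$$

belong to $\mathcal P$ by (5.8). They produce the same $(X,Y)$, although $\beta'-\beta=f\ne0$. ∎

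**Proof of Theorem 2, Part (i):** Choose $\alpha$ so that $r/\{2(r+q-\alpha)\}>\rho-\delta/2$. By Lemma 3, it suffices to prove the bound on $\Xi_n$ for all large $n$.

Suppose it fails along a sequence of models, samples in $\Xi_n$, and feasible triples. Let $N_n$ and $N_n'$ be the true and the feasible null regions. Along a subsequence their endpoints converge, with limits $N,N'\in\mathcal N$. Lemma 2 applies to $D_n=\beta_n-b_n$, with $\epsilon_n=2\lambda_n$, $E=N\cap N'$, and $E_0$ the set of limiting endpoints. Since $\omega(t,E)\ge\omega_*(t)$, (5.4) gives $|D_n(t)|\le n^{-\rho_*(t)+\delta}$ eventually. This is a contradiction. ∎

**Proof of Theorem 2, Part (ii):** We use two pairs of hypotheses. In both, $\varepsilon_0$ is an independent normal error with small fixed variance.

*The term $\omega_*(t)/2$.* Fix a small $d>0$. By regularity, there are $N,N'$ with $t\notin E=N\cap N'$ and $\omega(t,E)<\omega_*(t)+d$.

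Choose a closed neighborhood $U$ of $E$ in $[0,1]$ that omits $t$ and is a nonempty finite union of nondegenerate intervals. Choose a bounded symmetric convex domain $\Omega'\supset\overline\Omega$. As $U$ and $\Omega'$ shrink, the harmonic measure $\omega'(t)$ of $U$ relative to $\Omega'$ tends to $\omega(t,E)$. We may therefore assume $\omega'(t)<\omega_*(t)+d$.

Let $G$ be the Green function of $\Omega'$. Then $\omega'=G\mu$ for a finite positive measure $\mu$ on $U$, namely its Green equilibrium measure (Saff and Totik (1997)), and $G\mu=1$ on $U$. Approximate $\mu$ weakly by measures $\mu_m=m^{-1}\sum_j\delta_{x_j}$ with $x_j\in U$. For a large fixed $m$,

$$\min_UG\mu_m\ge1-d,\qquad G\mu_m(t)\le\omega_*(t)+2d .$$

The first inequality follows by truncating $G$ from above and using Dini's theorem. The second holds because $G(t,\cdot)$ is continuous on $U$.

Let $B$ be the product over $j$ of the conformal maps of $\Omega'$ onto the unit disc that vanish at $x_j$ and are real on the real axis. Then $|B|=\exp(-mG\mu_m)$. Put $f=c_0B^k$, where $c_0$ is small and $k$ is the least integer with $e^{-km(1-d)}\le n^{-1/2-d}$. Then

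$$\sup_{\Omega'}|f|\le c_0,\qquad\sup_U|f|\le n^{-1/2-d},\qquad|f(t)|\ge C^{-1}n^{-(1/2+d)\{\omega_*(t)+2d\}/(1-d)} .$$

Take a smooth partition of unity $\chi_0+\chi_1+\chi_2=1$ on $[0,1]$, with $\chi_0=0$ on $N$, $\chi_1=0$ on $N'$, and $\chi_2=0$ off $U$. Consider

$$\beta_0=-\chi_0f,\quad\varepsilon=\int Xf+\varepsilon_0,\qquad\text{and}\qquad\beta_1=\chi_1f,\quad\varepsilon=\varepsilon_0 .$$

By Cauchy's estimates and (5.8), both models lie in $\mathcal P$ for every $n$ if $c_0$ is small.

Given $X$, the responses are normal with equal variances, and their means differ by $\int X\chi_2f$. The Kullback–Leibler divergence between the samples is thus $O(n^{-2d})\to0$. However, $\beta_1(t)-\beta_0(t)=f(t)$. By Le Cam's two-point inequality, every estimator errs by at least $|f(t)|/2$, with probability at least $1/2-o(1)$, under one of the two models. Since $d$ is arbitrary, this gives the exponent $\omega_*(t)/2$.

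*The term $\rho$.* By regularity, some member of $\mathcal N$ omits $t$. Choose $\psi\in C_c^\infty$ with $\psi(0)=1$ and vanishing moments up to order $q$. With $\varepsilon=\varepsilon_0$ and $h=n^{-1/(2r+2\nu+2)}$, compare

$$\beta_0=0\qquad\text{and}\qquad\beta_1(x)=c_0h^r\psi\{(x-t)/h\}.$$

We have $\iint K\beta_1\beta_1\le Cc_0^2h^{2r+2\nu+2}$. For the singular part of $K$ this follows by scaling. The vanishing moments handle $Q$ and, for integer $\nu$, the smooth term $P(x,u)(x-u)^{2\nu}\log h$ produced by the scaling.

The divergence is therefore at most $Cc_0^2$, while the separation at $t$ is $c_0n^{-\rho}$. A small fixed $c_0$ proves the last assertion. Letting $c_0\to0$ slowly gives the displayed bound with exponent $\rho$. ∎

**Proof of Theorem 2, Part (iii):** Here $\tau_n=h^r=n^{-\rho}$. By definition,

$$\beta^\circ(t)-\beta(t)=B_n+\frac1{n\hat s}\sum_i\{\varepsilon_iZ_i-E(\varepsilon Z)\}, \tag{5.9}$$

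with $B_n=O(h^r)$. This is $O_p(n^{-\rho})$ by Lemma 4.

Apply the subsequence argument of Part (i) to the first bound in (5.4). Since $\omega(\cdot,E)$ is continuous and exceeds $2\rho$ at $t$, we obtain $\int f\phi_{t,h}=o(n^{-\rho})$ on $\Xi_n$, uniformly over $\mathcal P$. As $\|D\|_{L^2}\le2M$, the result follows from (5.6). ∎

**Proof of Theorem 3:** Take any sequence of samples in $\Xi_n$. The true triple is feasible, so $|\tilde N|\ge|N|$. Every subsequence has a further subsequence along which $\tilde\beta$ converges uniformly, $\tilde c$ converges locally uniformly, and the endpoints of $\tilde N$ converge. Call the limit $(b,a,N')$.

By Lemma 3, $K(\beta-b)=a-c$. Hence $\beta-b$ is analytic on $\Omega$ by Theorem 1(i). It equals $\beta$ on $N'\in\mathcal N$, and $|N'|\ge|N|$. Condition $A_5$ forces $b=\beta$. Then $\beta=0$ on $N'$, so $|N'\setminus N|=0$ and therefore $|N'\triangle N|=0$. This establishes (i).

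Along these subsequences Lemma 2 applies with $E=N$. Consequently, on $\Xi_n$ and for all large $n$,

$$|f(x)|\le(2\lambda_n)^{\omega(x,N)-\delta} \tag{5.10}$$

on any given compact subset of $(0,1)$.

For (ii), the $J$ intervals of $\tilde N$ converge to the components of $N$. Suppose that one of them extends a distance $d_n\to0$ beyond an endpoint $x_0\in(0,1)$ of its component. On the excess interval, $D=\beta$ has constant sign. Apply (5.1) with a nonnegative kernel supported on the middle half of that interval. Since $\omega(x,N)\to1$ as $x\to x_0$, (5.10) gives

$$d_n^\kappa\le C\lambda_nd_n^{\alpha-q}+C\lambda_n^{1-2\delta}.$$

For small $\delta$ this implies $d_n\le C\lambda_n^{1/(\kappa+q-\alpha)}$. Finally, $|\tilde N|\ge|N|$ gives $|N\setminus\tilde N|\le|\tilde N\setminus N|$, and (ii) follows.

For (iii), the lower bound on $\eta$ and (5.10) give $\int f\phi_{t,h}=o_p(\tau_n)$. Also $\|D\|_{L^2}=o_p(1)$ by (i). Thus (5.6) yields $\hat\beta(t)-\beta^\circ(t)=o_p(\tau_n)$.

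The moment conditions give

$$\sigma_0^2EZ^2\le E(\varepsilon^2Z^2)\le C\,EZ^2,\qquad E|\varepsilon Z|^3\le C(EZ^2)^{3/2}.$$

By (5.7), $E(\varepsilon Z)=\int_0^1c\,w_{t,h}=O(1)$, whereas $EZ^2\to\infty$. Lyapunov's theorem therefore applies to (5.9), with asymptotic variance

$$\frac{E(\varepsilon^2Z^2)}{n\,s(t)^2}\asymp\tau_n^2 .$$

The same moment bound gives $n^{-1}\sum_i\varepsilon_i^2Z_i^2/E(\varepsilon^2Z^2)\to1$ in probability. The residuals in RS.3 differ from $\varepsilon_i$ by $\int X_iD$, and

$$n^{-1}\sum_iZ_i^2\Big(\int X_iD\Big)^2\le\|D\|_{L^2}^2\,O_p(EZ^2)=o_p(EZ^2).$$

So the ratio of $\hat\sigma^2$ to the asymptotic variance tends to one, and the normal limit follows. When $\eta>1/(2r+2\nu+2)$, we have $B_n=o(\tau_n)$. ∎

## References

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

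Carleman, T. (1922). Über die Abelsche Integralgleichung mit konstanten Integrationsgrenzen. *Math. Z.* **15**, 111–120.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *Ann. Statist.* **47**, 1–38.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *J. Econometrics* **186**, 465–476.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* **110**, 699–719.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. Roy. Statist. Soc. Ser. B* **80**, 793–815.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. Roy. Statist. Soc. Ser. B* **78**, 637–653.

Huang, Y. and Wang, Q. (2022). A functional information criterion for region selection in functional linear models. *Statist. Sinica* **32**, 653–671.

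James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083–2108.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* **111**, 132–144.

Kneip, A., Poß, D. and Sarda, P. (2016). Functional linear regression with points of impact. *Ann. Statist.* **44**, 1–30.

Li, T., Fan, E., Li, T. and Zhu, H. (2026). Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306–318.

Lipsitch, M., Tchetgen Tchetgen, E. and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology* **21**, 383–388.

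Long, Z. and Zhang, X. (2026). Proximal individualized functional treatment regimes. arXiv:2608.07832.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Amer. Statist. Assoc.* **118**, 1953–1967.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901–915.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217–242.

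Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25–50.
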